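\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ran}{\mathcal{R}_{\mathrm{an}}}
\newcommand{\Rbin}{\mathcal{R}_{\mathrm{bin}}}

\begin{document}

\title{Revenue Limits of Binary-Bid Auctions\\ When Only the Buyers Know the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter asks how much of the revenue of the optimal binary-bid auction of Cao, Brahma and Varshney survives when the seller fixes the rules without knowing the value distributions. The buyers are risk neutral, know the distributions, have independent values in $[0,1]$, and send one bit each. Participation constraints hold in expectation, and revenue is measured in the worst equilibrium. Let $\rho=\max_{y\ge0}(1-e^{-y})/(1+y)\approx0.3178$. For $N$ nonidentical regular buyers, no fixed rule guarantees more than a fraction $\rho+1/(N-1)$ of the informed seller's revenue, however many extra bidders are recruited. Two extra bidders suffice to guarantee $\rho-\epsilon$ for every $N$, even against the optimal auction with analog bids. For identical regular buyers, a fraction $1-O(\sqrt{\ln N/N})$ of the optimal binary-bid revenue is guaranteed with no extra bidders. Without regularity, no positive fraction can be guaranteed.
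\end{abstract}

\section{Introduction}

The theory of optimal auctions \cite{myerson} assumes that buyers can transmit real numbers and that the seller knows the distributions of their values. The first assumption can be removed at a moderate cost. Blumrosen, Nisan and Segal \cite{bns} studied optimal auctions with few possible bids. Cao, Brahma and Varshney \cite{cao} derived the optimal allocation and payments when heterogeneous buyers send one bit each, and examined the choice of the quantization thresholds. Their auction can imitate sequential posted prices \cite{chms}. By the recent theorem of Peng and Tang \cite{pengtang}, it therefore earns at least $0.745$ of the analog optimum.

However, the thresholds and payments in \cite{cao} are computed from the distributions, and the known ways of doing without them use long messages. For identical regular buyers, a second-price auction with one extra bidder matches the optimum \cite{bk}. For nonidentical buyers, truthful auctions have to settle for weaker benchmarks \cite{gmww}. If the buyers know the distributions, the seller can extract this knowledge through further bids or reports \cite{cr,acm,brooks}. In this way, Chen, Li and Li \cite{cll} obtain a fraction $1-1/N$ of the optimum. A single bit seems to leave no room for such a report. Moreover, a binary-bid auction has finitely many possible payments, while the values may lie on an arbitrarily small unknown scale.

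In this letter, we study how far the auction of \cite{cao} can be freed from the seller's knowledge of the prior. We show that \emph{a)} for nonidentical regular buyers, with at least two extra bidders, the best guarantee tends to $\rho\approx0.3178$ as $N$ grows, \emph{b)} for identical regular buyers, the prior is asymptotically unnecessary, and \emph{c)} without regularity, nothing can be guaranteed. To our knowledge, no positive guarantee was previously known for an uninformed seller with one-bit bids. Part \emph{a)} also shows that the guarantee of \cite{cll} is out of reach for a fixed rule with such bids.

Our starting point is Lemma~1 of \cite{cao}, by which a buyer's threshold is a ratio of two expectations over the other buyers' bits. We use this identity as a feedback loop that tunes the thresholds in equilibrium. Storing a number in the probability of a binary action is an idea from the game gadgets of \cite{dgp}. That equilibrium play can help an uninformed designer more than truthful play is known from \cite{fh}. Our converse combines equal-revenue and nearly constant values, as in \cite{hr}, and is related to pricing from one point of a demand curve \cite{abb}.

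Sections II and III give the model and the design problem. Section IV treats nonidentical buyers, Section V treats identical buyers, and Section VI concludes. Proofs are in the appendices.

\section{Auction Model}

A seller has one object, which she values at zero. There are $N$ risk-neutral buyers with independent values. The value $v_i$ has a density that is positive on an interval $[a_i,b_i]\subseteq[0,1]$ and zero elsewhere. The demand curve $X_i(z)=\Pr(v_i>z)$ thus equals $1$ for $z\le0$ and $0$ for $z\ge1$.

A distribution is \emph{regular} if $1/X_i$ is convex, with $1/0=\infty$. This is the usual condition that the virtual value $\phi_i(z)=z+X_i(z)/X_i'(z)$ be nondecreasing \cite{ewerhart}. The uniform distributions used in \cite{cao} are regular.

Following \cite{bk}, we sometimes let the seller recruit extra bidders, called \emph{assistants}. They satisfy the same assumptions as the buyers, and their distributions are also unknown to the seller. The word \emph{bidder} covers both kinds.

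All bidders simultaneously send bits $\omega_i\in\{0,1\}$. As in \cite{cao}, an auction is a pair of functions $(\mathbf q,\mathbf p)$, which we call a \emph{table}. Bidder $i$ wins with probability $q_i(\boldsymbol\omega)$, where $\sum_iq_i\le1$, and pays $p_i(\boldsymbol\omega)\in\mathbb R$. Losers may pay, and payments may be negative. The bidders know the table and all the distributions.

\section{Auction Design Problem Formulation}

We use two benchmarks, both computed for the $N$ buyers by a seller who knows their distributions. By Theorem~1 of \cite{cao}, the optimal revenue with binary bids is
\begin{equation}\label{eq:bin}
\Rbin=\sup_{\eta_i\in[a_i,b_i]}\E\max\{0,u_1,\ldots,u_N\},
\end{equation}
where $u_i=\eta_i$ if $v_i>\eta_i$, and otherwise
\[
u_i=\frac{a_i-\eta_iX_i(\eta_i)}{1-X_i(\eta_i)}\le a_i .
\]
In particular, $\Rbin$ is at least the revenue of any sequence of posted prices. The optimal revenue with analog bids is $\Ran\ge\Rbin$. For regular buyers, $\Ran=\E\max\{0,\phi_1(v_1),\ldots,\phi_N(v_N)\}$ \cite{myerson}.

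A Bayesian Nash equilibrium is \emph{individually rational} (IR) if every bidder has nonnegative expected utility at each of his values. A table \emph{guarantees} a revenue on a class of distributions if, for every member of the class, an IR equilibrium exists and every IR equilibrium earns at least that revenue in expectation. In all our constructions, a bidder who sends $0$ neither wins nor pays, so every equilibrium is IR.

Let $x_i=\Pr(\omega_i=1)$. Let $Q_i^l$ and $P_i^l$ be the winning probability and expected payment of bidder $i$ when he sends $l$. They depend only on the $x_j$ with $j\ne i$. If $Q_i^1\neq Q_i^0$, his best response changes at the threshold
\begin{equation}\label{eq:tau}
\tau_i=\frac{P_i^1-P_i^0}{Q_i^1-Q_i^0},
\end{equation}
and $x_i=X_i(\tau_i)$ when $Q_i^1>Q_i^0$. We call him \emph{responsive} if $\tau_i$ is defined and lies in $(a_i,b_i)$.

\begin{lem}\label{lem:eq}
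Every table has an equilibrium. Every IR equilibrium has the following properties.
\begin{enumerate}
\item If $a_i=0$, the expected payment of bidder $i$ is at most $\tau_i\Pr(v_i>\tau_i,\ i\text{ wins})$ if he is responsive, and at most $0$ otherwise.
\item Change the distributions so that no support grows, each responsive bidder keeps $X_i(\tau_i)$, and each other bidder keeps his support. Then there is an IR equilibrium with the same revenue.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:lem}.
\end{proof}

An equilibrium therefore sees at most one point on each demand curve. The next lemma shows what these points reveal about regular buyers. We write $o_i=x_i/(1-x_i)$.

\begin{lem}\label{lem:point}
Suppose that the buyers are regular and $x_i=X_i(\tau_i)<1$ for all $i$. Then $zX_i(z)\le\tau_io_i$ for $z\ge\tau_i$. If $t\ge0$ and $t\ge\tau_i(1-o_i)$ for all $i$, then
\begin{equation}\label{eq:point}
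\Ran\le t+\sum_{i=1}^N\tau_io_i .
\end{equation}
\end{lem}
\begin{proof}
See Appendix \ref{app:lem}.
\end{proof}

\section{Auction Design for Nonidentical Buyers}

Let $\lambda\approx1.1462$ be the positive root of $e^\lambda=2+\lambda$, and let $\rho=e^{-\lambda}$. Then
\begin{equation}\label{eq:rho}
1-e^{-y}\le\rho(1+y)\qquad(y\ge0),
\end{equation}
because the right side is the tangent to the left side at $y=\lambda$. We begin with the converse.

\begin{thm}\label{thm:conv}
Let $N\ge2$. If a table for $N$ buyers and any number of assistants guarantees $\gamma\Rbin$ for all regular distributions, then
\[
\gamma\le\rho+\frac1{N-1}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:conv}.
\end{proof}

The constant has a simple interpretation. Suppose that each buyer yields about the same revenue at every price in a wide range. Let $T$ be the largest equilibrium threshold, and let $yT$ be the sum of these revenues. Since there is only one object, the table earns at most about $T(1-e^{-y})$. Now the buyer with threshold $T$ can be replaced by one whose value is always close to $T$, and the equilibrium does not notice. An informed seller would then earn about $T(1+y)$.

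We next attain this limit. Fix $\epsilon\in(0,\rho)$. Let $n$ be the number of buyers who send $1$, and let $\alpha$ and $\beta$ be the bits of two assistants. The table is as follows, with $0/0=0$.
\begin{itemize}
\item Buyer $i$ has $q_i=(1-\epsilon)\omega_i/n$ and
\begin{equation}\label{eq:pay}
p_i=(1-\epsilon)\,\omega_i\big[\alpha\big(3-5\rho^{-2}(-1)^n\big)+50\beta\big].
\end{equation}
\item The first assistant has $q_\alpha=\epsilon\alpha/2$ and
\[
p_\alpha=\alpha\big(\rho^{-2}(-1)^n-1\big)/2 .
\]
\item The second assistant has $q_\beta=\epsilon\beta/2$ and
\[
p_\beta=\epsilon\beta\big(10\cdot\one[n=0]-5/2\big).
\]
\end{itemize}

\begin{thm}\label{thm:ach}
For every $N\ge1$ and all regular buyers, every equilibrium of this table earns at least $(\rho-\epsilon)\Ran$. The two assistants need not be regular.
\end{thm}
\begin{proof}
See Appendix \ref{app:ach}.
\end{proof}

The first assistant in effect bets on the parity of $n$. He is willing to send $1$ only when demand is high enough, and the probability that he does so sets the price level. This probability can be arbitrarily small, which lets a finite table follow any scale of values. The second assistant sends $0$ in equilibrium and serves only to exclude bad equilibria. The parity term in \eqref{eq:pay} charges more, in expectation, to buyers who bid more often. All payments are at most $103$ in absolute value, for every $N$ and $\epsilon$.

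By Theorems \ref{thm:conv} and \ref{thm:ach}, with two or more assistants the supremum of the guaranteed fractions lies in $[\rho,\rho+1/(N-1)]$ for either benchmark. Without assistants, a smaller constant is still available.

\begin{prop}\label{prop:none}
For $N\ge2$ regular buyers and $\epsilon\in(0,1/2)$, a table without assistants guarantees $(1-2\epsilon)\Ran/8$.
\end{prop}
\begin{proof}
See Appendix \ref{app:none}.
\end{proof}

It is essential that IR is imposed in expectation, as it is in \cite{cao}. If no bidder may ever pay more than his value, a table earns nothing once all values lie below its smallest positive payment.

\section{Auction Design for Identical Buyers}

When the buyers share one distribution, their thresholds probe the same demand curve at many points. We use this to make the equilibrium itself optimize the thresholds.

For large $N$, put
\[
g=\Big\lceil\sqrt{N/\ln N}\Big\rceil,\quad M=\Big\lfloor\frac N{2g+1}\Big\rfloor,\quad\delta=\frac1{7M^3}.
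\]
Form stages $j=0,\ldots,M-1$. Each consists of one buyer, called its \emph{pilot}, and two teams of $g$ buyers. Any remaining buyers neither win nor pay. Let $B_j$ be the pilot's bit. Let $O_j$ and $O_j'$ indicate that some member of the first or second team, respectively, sends $1$. Define $W_0=0$ and
\begin{equation}\label{eq:W}
W_{j+1}=W_j+B_j\big[O_j+(1+\delta)(1-O_j)O_j'\big].
\end{equation}
The table is as follows.
\begin{itemize}
\item Team members are ranked in a fixed order. Stages with larger $j$ come first, and within a stage the first team precedes the second.
\item Each pilot or team member who sends $1$ wins with probability $1/(MN)$. The highest-ranked team member who sends $1$ gets an additional probability $1-1/M$.
\item Only the winner pays. In stage $j$, the price is $W_j+B_j$ for the first team, $W_j+(1+\delta)B_j$ for the second team, and $2+\delta^{-3}\big(O_j-(1+\delta)O_j'\big)$ for the pilot.
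\end{itemize}

\begin{thm}\label{thm:iid}
There is an absolute constant $C$ such that, for all sufficiently large $N$ and every common regular distribution, every equilibrium of this table earns at least
\[
\Big(1-C\sqrt{\ln N/N}\Big)\Rbin .
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:iid}.
\end{proof}

Here $W_j$ is what the lower stages would have paid, and the pilot's bit adds a markup. The two teams face slightly different markups. The pilot's price compares their profits, which drives the markup to a nearly optimal level. Regularity makes this local comparison sufficient, and it cannot be dropped.

\begin{thm}\label{thm:irr}
For every $N$ and $\gamma>0$, no table for $N$ identical buyers guarantees $\gamma\Rbin$ for all common distributions, regular or not.
\end{thm}
\begin{proof}
See Appendix \ref{app:irr}.
\end{proof}

\section{Conclusion}

We determined how much of the optimal binary-bid revenue a fixed table can guarantee in a large market when only the bidders know the prior. The fraction tends to $1$ for identical regular buyers and to $\rho\approx0.3178$ for nonidentical regular buyers with at least two assistants. It is $0$ without regularity.

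Two cases remain open. Without assistants, our bounds place the large-market fraction for nonidentical regular buyers between $1/8$ and $\rho$. Also, the converses allow randomized outcomes, but they do not cover a seller who draws a table at random and announces it before the bidding.

\appendices

\section{Proofs of Lemmas \ref{lem:eq} and \ref{lem:point}}\label{app:lem}

\emph{Lemma \ref{lem:eq}.} Given the other bid probabilities, bidder $i$ compares the two lines $vQ_i^l-P_i^l$. If they coincide, every $x_i\in[0,1]$ arises from a best response. Otherwise they agree at no more than one value. Then $x_i$ is unique, and it is continuous in the other probabilities because $v_i$ has no atoms. Kakutani's theorem gives an equilibrium.

Let $a_i=0$. If bidder $i$ is not responsive, any bid that he sends with positive probability is optimal on his whole support. By IR at $v=0$, its expected payment is at most $0$. If he is responsive, let $l$ be his bid below $\tau_i$ and $h$ his bid above it. Then $P_i^l\le0$ by IR at $v=0$, and
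\[
P_i^h=P_i^l+\tau_i(Q_i^h-Q_i^l)\le\tau_iQ_i^h .
\]
This proves the first property.

After the change in the second property, each bidder still has a best response to the old probabilities that produces his old $x_i$. The distribution of the bids, the revenue, and the utility at each value are therefore unchanged.

\emph{Lemma \ref{lem:point}.} Note that $\tau_i>0$, since $x_i<1$. The first claim is trivial if $x_i=0$. Otherwise, $1/X_i-1$ is convex and vanishes at $0$, so for $z\ge\tau_i$,
\[
\frac1{X_i(z)}\ge1+\frac z{\tau_i}\Big(\frac1{x_i}-1\Big)\ge\frac z{\tau_io_i}.
\]
Next, $\Ran\le t+\sum_i\E(\phi_i(v_i)-t)^+$. The function $\phi_i$ is nondecreasing, and $\E[\phi_i(v_i)\one[v_i>z]]=zX_i(z)$ on the support. So the $i$th term equals $(z-t)X_i(z)$ for some $z$. If $z\ge\tau_i$, this is at most $\tau_io_i$ by the first claim. If $z<\tau_i$, it is at most $(\tau_i-t)^+\le\tau_io_i$.

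\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

For small $s>0$, give every buyer the demand curve
\begin{equation}\label{eq:Xs}
X^{(s)}(z)=\frac{s(1-z)}{z+s},\qquad0\le z\le1 .
\end{equation}
It is regular, because $s/X^{(s)}(z)=(1+s)/(1-z)-1$ is convex. It satisfies $zX^{(s)}(z)\le s$. The price $\sqrt s$ is accepted with probability at most $\sqrt s$, and it earns
\[
s\,\frac{1-\sqrt s}{1+\sqrt s}\ge s(1-\sqrt s)^2 .
\]
Let the assistants be uniform on $[0,s^2]$, and fix an IR equilibrium. By Lemma \ref{lem:eq}, the assistants pay at most $s^2$ in total.

If no buyer is responsive, the revenue is at most $s^2$, so
\begin{equation}\label{eq:c1}
\gamma\le s/(1-\sqrt s)^2 .
\end{equation}
Otherwise, let buyer $k$ have the largest threshold $T\in(0,1)$ among the responsive buyers. For numbers $c_i\in[0,1]$ we have $\max_ic_i\le1-\prod_i(1-c_i)$. With $i$ ranging over responsive buyers, Lemma \ref{lem:eq} bounds the buyers' total payment by
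\[
\E\max_i\tau_i\one[v_i>\tau_i]\le T\Big[1-\prod_i\Big(1-\frac{\tau_iX^{(s)}(\tau_i)}T\Big)\Big].
\]
If $T\le s$, this is at most $s$. If $T>s$, each factor is at least $1-s/T\ge e^{-s/(T-s)}$. By \eqref{eq:rho}, the bound is then at most
\[
s+(T-s)\big(1-e^{-Ns/(T-s)}\big)\le s+\rho\big(T+(N-1)s\big).
\]
In both cases the revenue is at most
\begin{equation}\label{eq:revup}
\rho\big(T+(N-1)s\big)+s+s^2 .
\end{equation}

Put $x=X^{(s)}(T)$. Replace the distribution of buyer $k$ by the uniform distribution on $[T-\xi(1-x),\,T+\xi x]$, where $0<\xi\le\min\{T\sqrt s,1-T\}$. This distribution is regular, is supported in $[0,1]$, and has demand $x$ at $T$. By Lemma \ref{lem:eq}, the new instance has an IR equilibrium that obeys \eqref{eq:revup}.

In the new instance, an informed seller can offer the price $\sqrt s$ to the other $N-1$ buyers in turn, and then offer buyer $k$ his lowest value. Each offer is reached with probability at least $(1-\sqrt s)^N$. Hence
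\[
\Rbin\ge(1-\sqrt s)^{N+2}\big(T+(N-1)s\big),
\]
and so
\begin{equation}\label{eq:c2}
\gamma\le(1-\sqrt s)^{-N-2}\Big(\rho+\frac{1+s}{N-1}\Big).
\end{equation}
For every small $s$, either \eqref{eq:c1} or \eqref{eq:c2} holds. Letting $s\to0$ proves the theorem.

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

We use $1<\lambda<1.15$, which gives $0.3<\rho<1/3$ and $\rho^{-2}=(2+\lambda)^2<10$. Fix an equilibrium. Sums and products run over the buyers. Put
\[
\pi=\prod_i(1-x_i),\qquad\chi=\E(-1)^n=\prod_i(1-2x_i),
\]
and let $\chi_{-i}$ be the last product without its $i$th factor. By \eqref{eq:tau}, the thresholds are
\[
\tau_\alpha=\frac{\chi/\rho^2-1}\epsilon,\qquad\tau_\beta=20\pi-5,\qquad\tau_i=\frac{P_i}{Q_i},
\]
where
\begin{align*}
P_i&=x_\alpha(3+5\chi_{-i}/\rho^2)+50x_\beta,\\
Q_i&=\E\frac1{1+\sum_{j\ne i}\omega_j}=\int_0^1\prod_{j\ne i}(1-ux_j)\,du\in(0,1].
\end{align*}

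\emph{Step 1: locating the equilibrium.} Suppose $\pi\le1/4$. Then $x_\beta=1$, so every $P_i\ge3$ and every $x_i=0$. This gives $\pi=1$, a contradiction. Thus $\pi>1/4$, and at most one buyer has $x_i\ge1/2$.

Suppose $\chi\le\rho^2$. Then $x_\alpha=1$. A buyer $i$ with the largest $x_i$ has $\chi_{-i}>0$, so $P_i\ge3$ and $x_i=0$. This gives $\chi=1$, a contradiction. Thus $\chi>\rho^2$. At most one factor of $\chi$ is nonpositive, so every $x_i<1/2$.

Since $(1-x)^2\ge1-2x$, we get $\pi>\rho$. Hence $\tau_\beta>1$ and $x_\beta=0$. If $x_\alpha=0$, all $\tau_i$ would vanish and all $x_i$ would equal $1$. So $x_\alpha>0$, which forces $\tau_\alpha<1$. Therefore
\begin{equation}\label{eq:chi}
\rho^2<\chi<(1+\epsilon)\rho^2 .
\end{equation}

Define
\[
h_i=1+\frac{5x_i}{4(1-2x_i)},\qquad w_i=x_ih_i,\qquad A=\sum_iw_i .
\]
As $8h_i=3+5/(1-2x_i)$, \eqref{eq:chi} gives
\begin{equation}\label{eq:Pi}
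8x_\alpha h_i\le P_i\le8(1+\epsilon)x_\alpha h_i .
\end{equation}
The first assistant pays $\epsilon x_\alpha\tau_\alpha/2>0$ in expectation, and the second pays nothing. The revenue is therefore at least
\begin{equation}\label{eq:revlow}
8(1-\epsilon)x_\alpha A .
\end{equation}

\emph{Step 2: bounding the thresholds.} Put
\[
\ell_i=-\ln(1-x_i)=\ln(1+o_i),\qquad D=\lambda-\sum_i\ell_i .
\]
Then $D=\ln(\pi/\rho)>0$. Let
\[
Q^*=\int_0^1e^{-\lambda u}\,du=\rho(1+1/\lambda).
\]
The density $e^{-\lambda u}/Q^*$ on $[0,1]$ has mean
\[
\frac1\lambda-\frac1{e^\lambda-1}=\frac1{\lambda(1+\lambda)}>\frac25 .
\]
Using $1-ux\ge(1-x)^u$ and then Jensen's inequality,
\[
Q_i\ge\int_0^1e^{-\lambda u}e^{u(D+\ell_i)}\,du\ge Q^*e^{2D/5}(1+o_i)^{2/5}.
\]
With \eqref{eq:Pi}, this gives $\tau_i\le th_i(1+o_i)^{-2/5}$, where
\[
t=8(1+\epsilon)x_\alpha e^{-2D/5}/Q^* .
\]
We have $0\le o_i<1$ and $h_i(1-o_i)=1+o_i/4$. Also $1+o/4\le(1+o)^{2/5}$ on $[0,1]$, by concavity and $2^{2/5}>5/4$. Thus $\tau_i(1-o_i)\le t$, and Lemma \ref{lem:point} applies. Since $o_i=x_i(1+o_i)$,
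\begin{align}
\Ran&\le t\Big[1+\sum_iw_i(1+o_i)^{3/5}\Big]\nonumber\\
&\le t\Big[1+A+\frac35\sum_iw_io_i\Big].\label{eq:opt1}
\end{align}

\emph{Step 3: comparing the two bounds.} We claim that
\begin{equation}\label{eq:series}
w_i\ge-\tfrac12\ln(1-2x_i),\qquad3w_io_i\le4(w_i-\ell_i).
\end{equation}
Expand in powers of $x_i\in[0,1/2)$. In each inequality the constant and linear terms agree. For $k\ge2$, the coefficient of $x_i^k$ in $w_i$ is $c_k=\frac54\,2^{k-2}\ge2^{k-1}/k$, which proves the first inequality. The coefficient in $w_io_i$ is $1+c_2+\cdots+c_{k-1}=c_k-1/4$, and the coefficient in $\ell_i$ is $1/k$. The second inequality thus follows from $c_k\ge5/4\ge4/k-3/4$.

Let $A'=\max\{A,\lambda\}$. By \eqref{eq:series} and \eqref{eq:chi},
\[
A\ge-\tfrac12\ln\chi\ge\lambda-\epsilon/2,
\]
so $A\ge(1-\epsilon/2)A'$. By \eqref{eq:series} and $4/5<1/\lambda$, the last bracket in \eqref{eq:opt1} is at most
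\begin{align*}
1+A+\tfrac45(A-\lambda+D)&\le1+A'+\frac{A'-\lambda}\lambda+\tfrac45D\\
&=(1+1/\lambda)A'+\tfrac45D\\
&\le(1+1/\lambda)A'e^{2D/5}.
\end{align*}
The last step uses $(1+1/\lambda)A'\ge2$. Hence
\[
\Ran\le8(1+\epsilon)x_\alpha A'/\rho .
\]
By \eqref{eq:revlow}, the revenue divided by $\Ran$ is at least
\[
\rho\,\frac{(1-\epsilon)(1-\epsilon/2)}{1+\epsilon}\ge\rho(1-3\epsilon)\ge\rho-\epsilon .
\]

\section{Proof of Proposition \ref{prop:none}}\label{app:none}

Split the buyers into two nonempty groups, and let $n$ and $n'$ count their $1$s. The object goes to a uniformly chosen sender of a $1$. Sending $0$ is free. Sending $1$ costs $(n'-1/2+\epsilon)/\epsilon$ in the first group and $(1/2-n)/\epsilon$ in the second.

In an equilibrium, let $P,P'$ be the means of these two costs, and let $\nu,\nu'$ be the means of $n,n'$. If $P\le0$, then $\nu\ge1$, so $P'<0$, so $\nu'\ge1$, and so $P>0$. If $P\ge1$, then $\nu=0$, so $P'>1$, so $\nu'=0$, and so $P<0$. Both are contradictions. Hence $0<P<1$, that is, $\nu'\in(1/2-\epsilon,1/2)$. This forces $0<P'<1$, that is, $\nu\in(1/2-\epsilon,1/2)$. The revenue is
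\[
\nu P+\nu'P'\ge(1/2-\epsilon)(P+P').
\]
By Jensen's inequality, a buyer who sends $1$ wins with probability at least $1/(1+\nu+\nu')\ge1/2$. The thresholds in the two groups are thus at most $2P$ and $2P'$. Also $o_i\le2x_i$. Lemma \ref{lem:point} with $t=2(P+P')$ gives $\Ran\le4(P+P')$.

\section{Proof of Theorem \ref{thm:iid}}\label{app:iid}

Let $X$ be the common demand curve, and let $Y=1-(1-X)^g$ be that of a team. For $w\ge0$, define the nonincreasing functions
\[
\psi(w)=\sup_{u\ge0}uX(w+u),\qquad\Psi(w)=\sup_{u\ge0}uY(w+u).
\]

\emph{Step 1: two facts about teams.} First, $Y$ is regular. Indeed, $1/Y=\Phi(1/X)$, where $\Phi(r)=1/(1-F^g)$ with $F=1-1/r$, and
\[
\Phi'(r)=g\Big(\sum_{l=0}^{g-1}F^{\,l-(g-1)/2}\Big)^{-2}.
\]
Pairing opposite exponents shows that the sum is nonincreasing in $F\in(0,1)$. So $\Phi$ is increasing and convex, and $1/Y$ is convex.

Second,
\begin{equation}\label{eq:speed}
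g\psi(w')\le\Psi(w)\quad\text{whenever }w'\ge w+\Psi(w).
\end{equation}
To see this, take $z>w'$. Then $Y(z)\le\Psi(w)/(z-w)<1$. Since $(1-X)^{-g}\ge1+gX$,
\[
gX(z)\le\frac{Y(z)}{1-Y(z)}\le\frac{\Psi(w)}{z-w-\Psi(w)}\le\frac{\Psi(w)}{z-w'} .
\]

\emph{Step 2: the equilibrium conditions.} Fix an equilibrium, and put $V_j=\E W_j$ and $m_j=\E B_j$. For a member of stage $j$ who sends $1$, the winning probability is positive. It and his price depend on disjoint sets of bits, so his threshold is his mean price. Consequently,
\begin{align*}
y_j&:=\E O_j=Y(V_j+m_j),\\
y_j'&:=\E O_j'=Y(V_j+(1+\delta)m_j),
\end{align*}
and the pilot's threshold is $2+\delta^{-3}(y_j-(1+\delta)y_j')$.

If this threshold were nonpositive, we would have $m_j=1$ and $y_j=y_j'=0$, which makes it $2$. So it is positive. If $m_j>0$, it is less than $1$. Thus
\begin{align}
(1+\delta)y_j'&<y_j+2\delta^3,\label{eq:up}\\
(1+\delta)y_j'&>y_j\qquad\text{if }m_j>0.\label{eq:down}
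\end{align}

By \eqref{eq:W}, $W_M$ is the price of the highest-ranked team member who sends $1$, or $0$ if there is none. All thresholds are nonnegative, so the sales made with probability $1/(MN)$ contribute nonnegative expected revenue. With $V=V_M$, the revenue is therefore at least $(1-1/M)V$.

Put $e_j=m_jy_j$, $\Delta_j=V_{j+1}-V_j$ and $\Psi_j=\Psi(V_j)$. By \eqref{eq:W} and \eqref{eq:down},
\begin{equation}\label{eq:gain}
\Delta_j\ge e_j(2-y_j)\ge e_j .
\end{equation}

\emph{Step 3: each markup is nearly optimal.} We show that
\begin{equation}\label{eq:near}
(1-3\delta)\Psi_j\le e_j+\delta V_j .
\end{equation}
Write $m,y,y'$ for $m_j,y_j,y_j'$, and let $H(u)=1/Y(V_j+u)$, which is convex. We must bound $u/H(u)$ for all $u\ge0$.

If $m>0$, then $y\ge y'>0$ by \eqref{eq:down}. Let $\sigma=(1/y'-1/y)/(\delta m)$ be the slope of the chord of $H$ over $[m,(1+\delta)m]$. Outside this interval, $H(u)\ge1/y+\sigma(u-m)$. By \eqref{eq:down}, $\sigma<1/(my)$. So $u/H(u)\le my$ for $0\le u<m$. It remains to treat $u\ge m$.

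Suppose $y\le\delta$. The first claim of Lemma \ref{lem:point}, applied to $Y$, gives
\[
\frac u{H(u)}\le\frac{(V_j+m)y}{1-y}\le\frac{my+\delta V_j}{1-\delta}.
\]

Suppose $y>\delta$. Then $m>0$, since otherwise $y'=y$ and \eqref{eq:up} gives $y<2\delta^2$. Now \eqref{eq:up} gives $(1+\delta)y'<(1+2\delta^2)y$, so
\[
\sigma\ge\frac{1-2\delta}{(1+2\delta^2)my}\ge\frac{1-3\delta}{my}.
\]
Hence $u/H(u)\le my/(1-3\delta)$ for $u\ge(1+\delta)m$. For $m\le u\le(1+\delta)m$, monotonicity gives $u/H(u)\le(1+\delta)my$. This proves \eqref{eq:near}.

Taking $j=0$ in \eqref{eq:near} shows that $0<\Psi_0\le2e_0\le2V$. Therefore
\begin{equation}\label{eq:kappa}
e_j\ge\Psi_j-\kappa,\qquad\kappa:=7\delta V=V/M^3 .
\end{equation}
By \eqref{eq:gain}, \eqref{eq:kappa} and \eqref{eq:speed},
\begin{equation}\label{eq:speed2}
g\psi(V_j+\kappa)\le\Psi_{j-1}\qquad(1\le j\le M).
\end{equation}

\emph{Step 4: comparison with the informed seller.} The optimal revenue $S_n$ from posting prices to $n$ buyers in turn satisfies $S_0=0$ and $S_{n+1}=S_n+\psi(S_n)$. Its increments are nonincreasing, so $S_n/n$ is nonincreasing. The map
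\[
w\mapsto w+\psi(w)=\sup_z\big[zX(z)+w(1-X(z))\big]
\]
is nondecreasing. Induction on $k$ therefore gives
\begin{equation}\label{eq:steps}
S_n\le w\ \Longrightarrow\ S_{n+k}\le w+k\psi(w).
\end{equation}
Let $a$ be the lowest value. The expectation in \eqref{eq:bin} is at most the revenue from offering the prices $\eta_i$ in decreasing order and then offering $a$ to one more buyer. So $\Rbin\le S_{N+1}$.

If $\Psi_{M-1}<V/M^2$, then \eqref{eq:speed2} and \eqref{eq:steps} give
\[
S_{N+1}\le V+\kappa+\frac{(N+1)V}{gM^2}=\big(1+O(1/M)\big)V .
\]

Otherwise, $\kappa\le\Psi_j/M$ for all $j<M$. For $1\le j<M$, put $r_j=\Psi_j/\Psi_{j-1}\in(0,1]$. The price $V_j+m_j$ is a candidate in the definition of $\Psi_{j-1}$, so
\[
\Psi_{j-1}\ge(\Delta_{j-1}+m_j)y_j\ge\Psi_{j-1}y_j+\Psi_j-2\kappa .
\]
Thus $y_j\le1-r_j+2/M$. By \eqref{eq:gain} and \eqref{eq:kappa},
\begin{align*}
\frac{\Delta_j}{\Psi_{j-1}}&\ge\Big(r_j-\frac1M\Big)(2-y_j)\ge r_j+r_j^2-\frac4M\\
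&\ge2+3\ln r_j-\frac4M .
\end{align*}
Let $k_j=\lfloor g\Delta_j/\Psi_{j-1}\rfloor$ and $n=k_1+\cdots+k_{M-1}$. Since $\prod_jr_j=\Psi_{M-1}/\Psi_0\ge1/(2M^2)$,
\[
n\ge2gM-g\big(6+3\ln(2M^2)\big)-M=N-O(\sqrt{N\ln N}).
\]
Starting from $S_0\le V_1+\kappa$, \eqref{eq:speed2} and \eqref{eq:steps} give $S_{k_1+\cdots+k_j}\le V_{j+1}+\kappa$ by induction on $j$. Hence
\[
S_{N+1}\le\max\Big\{1,\frac{N+1}n\Big\}(V+\kappa).
\]
In both cases $\Rbin\le\big(1+O(\sqrt{\ln N/N})\big)V$, with absolute constants. The revenue is at least $(1-1/M)V$, so the theorem follows.

\section{Proof of Theorem \ref{thm:irr}}\label{app:irr}

Let $K\ge6$ and $s=K^{-N-2}$. Give all buyers the demand curve \eqref{eq:Xs}, and fix an IR equilibrium. By Lemma \ref{lem:eq}, its revenue is at most $Ns$.

One of the $N+1$ intervals $(sK^k,sK^{k+1})$, $0\le k\le N$, contains no buyer's threshold. Write it as $(d,Kd)$, where $s\le d\le K^{-2}$. Its probability is
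\[
X^{(s)}(d)-X^{(s)}(Kd)\ge\frac sd\Big(\frac{1-d}2-\frac1K\Big)\ge\frac s{4d}.
\]
Change the common density inside this interval, keeping it positive and preserving its mass, so that half of that mass lies above $Kd/2$. By Lemma \ref{lem:eq}, some IR equilibrium still earns at most $Ns$. The posted price $Kd/2$ now earns at least $Ks/16$. Hence a guaranteed fraction is at most $16N/K$, and $K$ is arbitrary.

\end{document}
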